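# A short proof of the regret characterization for personalized Gaussian mean estimation under communication constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou and Diggavi determined the order of the minimax total regret when users estimate their own $d$-dimensional Gaussian means and exchange $\tilde\Theta(d)$ bits each. We give a short, self-contained proof of their theorem. The upper bound uses coordinatewise rounding and a plug-in estimator. The lower bound applies the divergence theorem to the bias of an arbitrary estimator. The constants are explicit, and the logarithmic factors in the number of users disappear from both the communication budget and the lower bound.**

## I. Introduction

Users with different but related data can improve their individual estimates by learning about the population they belong to. In a hierarchical Bayesian model, the total regret measures what they lose by having to learn the population distribution instead of knowing it. When the users communicate over limited links, one asks how many bits keep this loss at its unconstrained order.

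Zhou and Diggavi [17, Theorem IV.1] answered this question for a Gaussian population in dimension $d$: up to logarithmic factors, $d$ bits per user are sufficient and necessary. Their scheme relies on the Poisson functional representation [12] and on a hierarchical James–Stein estimator, analyzed through Stein's unbiased risk estimate. Their converse relies on a distance-based Fano inequality and a strong data processing inequality from [16].

**Contributions:** We prove the characterization (Theorem IV.1) without any of these four tools.

- *Achievability* (Theorem IV.3). Each user keeps its own data unquantized and uses the other users' messages only to estimate the population. The messages may then carry as much added noise as a local average already has, so coarse scalar rounding suffices. The regret splits by independence into two elementary terms. The population variance may be unknown, and the budget does not depend on the number of users $m$.
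- *Converse* (Theorem IV.4). Short messages limit the divergence of an estimator's expectation, while accuracy on the boundary of the parameter ball forces that divergence to be large. This needs no hyper-prior, packing or testing problem, and it removes both $\log m$ factors from [17, Theorem IV.4].

We use only textbook facts without proof: the inequalities of Jensen, Cauchy–Schwarz and Kraft, basic properties of entropy, the divergence theorem, and the distribution of a Gaussian sample mean and variance.

**Organization:** Section II gives the model and credits earlier work. Section III analyzes the estimator with real-valued messages. Section IV quantizes the messages and proves the converse.

## II. Problem Setting

As in [17], there are $m\ge4$ users and the dimension is $d\ge4$. The parameters $\boldsymbol\theta_1,\dots,\boldsymbol\theta_m$ are drawn independently from an unknown population distribution $G=\mathcal N(\boldsymbol\mu,\sigma^2\mathbb I_d)$ in a family $\mathcal G$. User $i$ observes $n$ independent samples from $\mathcal N(\boldsymbol\theta_i,\sigma_o^2\mathbb I_d)$, with $\sigma_o^2>0$ known. Write
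$$\tau=\sigma_o^2/n,\qquad v=\sigma^2+\tau .$$
The local averages $\mathbf x_1,\dots,\mathbf x_m$ are then i.i.d. $\mathcal N(\boldsymbol\mu,v\mathbb I_d)$.

User $i$ broadcasts $Z_i=f_i(\mathbf x_i,U)$, receives the other messages $Z_{-i}$, and outputs $\hat{\boldsymbol\theta}_i(\mathbf x_i,Z_{-i},U)$. Here $U$ is common randomness, which the scheme in [17] also uses. It is independent of $(\boldsymbol\theta_{1:m},\mathbf x_{1:m})$, and its law does not depend on $G$. Private randomness and the deviations of the samples from their local averages have these same two properties. Including them in $U$ shows that our converse also covers protocols acting on the raw samples.

The communication constraint is $H_G(Z_i)\le B$ for all $i$ and $G\in\mathcal G$. Our scheme meets the stronger requirement that $Z_i$ be a prefix-free codeword of expected length at most $B$. Entropy and $\log$ are in base 2.

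### A. Performance metric

If $G$ were known, user $i$ would output the posterior mean
$$\hat{\boldsymbol\theta}_G(\mathbf x_i)=\mathbf x_i+\frac{\tau}{v}(\boldsymbol\mu-\mathbf x_i).\tag{1}$$
The total regret is the excess mean square error over this rule, summed over the users. By the orthogonality principle it equals
$$\mathrm{TotReg}(\hat{\boldsymbol\theta}_{1:m};G)=\sum_{i=1}^m\mathbb E_G\|\hat{\boldsymbol\theta}_i-\hat{\boldsymbol\theta}_G(\mathbf x_i)\|^2.\tag{2}$$
The minimax regret $\mathrm{TotReg}(\mathcal G,B)$ is the infimum, over protocols with budget $B$, of the supremum of (2) over $G\in\mathcal G$.

### B. Related works

Estimating the shrinkage factor by an inverse chi-square statistic is classical [6], [10]. Ozkara et al. [14] shrink a user's unquantized average toward an average of quantized messages when the population variance is known. Our quantizer is subtractive dither [15] with a random step size. That this can produce exactly Gaussian error is known [1], [8], and we use the form in [8]. The code length calculation is the usual Gaussian bound on the entropy of an integer variable [5].

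The closest converse is that of Barnes, Han and Özgür [2] and Barnes and Özgür [3], for estimating a common mean. They bound the Fisher information of a message and then apply the van Trees inequality. Our inequality (7) is the Gaussian case of their information bound. Its derivation from the centroid of a set is also known; see [7, Lemma 14] and [11, Appendix D].

Deriving minimax bounds from the information inequality for biased estimators goes back to Hodges and Lehmann [9] and Chentsov [4]. Lyu and Talwar [13], following Portella and Harvey, use the divergence theorem with a score identity to prove privacy lower bounds.

Our contribution is to combine these ideas into a short proof of the theorem in [17], with sharper bounds.

## III. Personalized estimation without constraints

Suppose for now that user $j$ broadcasts the real vector $\mathbf y_j=\mathbf x_j+\boldsymbol\xi_j$, where the $\boldsymbol\xi_j$ are i.i.d. $\mathcal N(0,\tau\mathbb I_d)$ and independent of $\mathbf x_{1:m}$. Let $k=d(m-2)$. User $i$ computes
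$$\bar{\mathbf y}=\frac1{m-1}\sum_{j\ne i}\mathbf y_j,\qquad \hat w=\frac1{k-2}\sum_{j\ne i}\|\mathbf y_j-\bar{\mathbf y}\|^2,\qquad \hat v=\max\{\hat w-\tau,\tau\},$$
and substitutes these estimates into (1):
$$\hat{\boldsymbol\theta}_i=\mathbf x_i+\frac{\tau}{\hat v}(\bar{\mathbf y}-\mathbf x_i).\tag{3}$$

**Theorem III.1.** *For every $\boldsymbol\mu\in\mathbb R^d$ and $\sigma\ge0$, the estimator (3) has total regret at most $24\,d\tau^2/v$.*

*Proof of Theorem III.1.* The $\mathbf y_j$ are i.i.d. $\mathcal N(\boldsymbol\mu,w\mathbb I_d)$, where $w=v+\tau\in[2\tau,2v]$. Hence $\mathbf x_i$, $\bar{\mathbf y}$ and $\hat w$ are independent, and $w/\hat w$ is distributed as $(k-2)/\chi^2_k$. This variable has mean $1$ and variance $2/(k-4)$, and $k-4\ge4(m-3)\ge m$.

Put $A=v/\hat v$ and $\tilde w=\hat v+\tau=\max\{\hat w,2\tau\}$. Then
$$|A-1|=\frac{|w-\tilde w|}{\hat v}\le2\left|\frac{w}{\tilde w}-1\right|\le2\left|\frac{w}{\hat w}-1\right|,$$
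where the first inequality uses $\hat v\ge\tilde w/2$ and the second uses $w\ge2\tau$. Thus $\mathbb E(A-1)^2\le8/m$, and $\mathbb EA^2\le2+16/m\le6$.

Subtracting (1) from (3) gives
$$\hat{\boldsymbol\theta}_i-\hat{\boldsymbol\theta}_G(\mathbf x_i)=\frac\tau v\Big[A(\bar{\mathbf y}-\boldsymbol\mu)+(A-1)(\boldsymbol\mu-\mathbf x_i)\Big].$$
By independence the cross term has mean zero, so the regret of user $i$ is at most
$$\frac{\tau^2}{v^2}\left[6\cdot\frac{2dv}{m-1}+\frac8m\cdot dv\right]\le\frac{24\,d\tau^2}{mv}.$$
Summing over $i$ completes the proof. □

## IV. Personalized estimation with communication constraints

The following is [17, Theorem IV.1] with explicit constants, together with the necessity of $\Omega(d)$ bits.

**Theorem IV.1.** *Let $\mathcal G=\{\mathcal N(\boldsymbol\mu,\sigma^2\mathbb I_d):\|\boldsymbol\mu\|^2\le d\}$ with $\sigma\le S$. If $B\ge\frac d2\log\big(10(1+\frac{1+S^2}{\tau})\big)+1$, then*
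$$\frac17\min\Big\{1,\frac mv\Big\}\,\frac{d\tau^2}{v}\;\le\;\mathrm{TotReg}(\mathcal G,B)\;\le\;24\,\frac{d\tau^2}{v}.$$
*In particular, for bounded variances, a budget $B=\tilde\Theta(d)$ gives*
$$\mathrm{TotReg}(\mathcal G,B)=\Theta\left(d\,\frac{(\sigma_o^2/n)^2}{\sigma_o^2/n+\sigma^2}\right).$$
*Conversely, if a budget $B$ satisfies $\mathrm{TotReg}(\mathcal G,B)\le Cd\tau^2/v$ and $m>7C\max\{1,v\}$, then $B\ge d/(7C)$.*

All assertions follow by setting $D=1$ in Theorems IV.3 and IV.4 below.

*Remark:* The term $m/v$ also occurs in the converse of [17]. It cannot be dropped, since replacing $\boldsymbol\mu$ by $0$ in (1) gives regret at most $md\tau^2/v^2$.

### A. Estimation via dithered rounding

Let $\varphi$ be the standard normal density. Each coordinate $x$ of each user's average is processed separately, with fresh common randomness.

- **Randomness:** Independently draw $u$ uniform on $[0,1)$ and $R>0$ with density $2t^2\varphi(t)$. Set $\Delta=2\sqrt\tau R$.
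- **Encoding:** Send the integer $z=\lfloor x/\Delta+u\rfloor$.
- **Decoding:** Output $y=\Delta(z-u+\frac12)$.

**Lemma IV.2** (Gaussian dither, cf. [1], [8])**.** *For every fixed $x\in\mathbb R$, we have $y-x\sim\mathcal N(0,\tau)$ and $\mathbb Ez^2\le\frac{x^2}{4\tau}+\frac14$.*

*Proof of Lemma IV.2.* Given $R$, the fractional part $F=x/\Delta+u-z$ is uniform on $[0,1)$. So $(y-x)/\sqrt\tau=R(1-2F)$ is conditionally uniform on $[-R,R]$. Its unconditional density at $s$ is
$$\int_{|s|}^\infty\frac1{2t}\,2t^2\varphi(t)\,dt=\varphi(s).$$
Given $R$, the integer $z$ has mean $x/\Delta$ and takes at most two consecutive values, so its variance is at most $1/4$. The second claim follows because $\mathbb ER^{-2}=\int_0^\infty2\varphi(t)\,dt=1$. □

**Theorem IV.3.** *Let $\mathcal G=\{\mathcal N(\boldsymbol\mu,\sigma^2\mathbb I_d):\|\boldsymbol\mu\|\le D\sqrt d,\ \sigma\le S\}$ and $\kappa=1+(D^2+S^2)/\tau$. There is a protocol, depending on neither $\boldsymbol\mu$ nor $\sigma$, that under every $G\in\mathcal G$ has total regret at most $24\,d\tau^2/v$ and expected message length at most*
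$$B_0=\frac d2\log(10\kappa)+1.$$

*Proof of Theorem IV.3.* By Lemma IV.2, the decoded vectors $\mathbf y_j$ satisfy the assumption of Section III. Theorem III.1 therefore gives the regret bound.

It remains to encode a user's integer vector $\mathbf z$. Let $s^2=7\kappa/12$, and let $q(\mathbf z)$ be the $\mathcal N(0,s^2\mathbb I_d)$ probability of the unit cube centered at $\mathbf z$. These probabilities sum to one over $\mathbb Z^d$. By Kraft's inequality there is a prefix-free code with lengths $\lceil-\log q(\mathbf z)\rceil$. Jensen's inequality on the cube gives
$$-\ln q(\mathbf z)\le\frac d2\ln(2\pi s^2)+\frac{\|\mathbf z\|^2+d/12}{2s^2}.$$
Since $\mathbb E\|\mathbf x_i\|^2\le d\kappa\tau$ and $\kappa\ge1$, Lemma IV.2 yields $\mathbb E\|\mathbf z\|^2+d/12\le d(\kappa/4+1/3)\le ds^2$. The expected length is thus at most $\frac d2\log(2\pi es^2)+1$. This is at most $B_0$ because $7\pi e/6<10$. □

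*Remark:* The budget in [17, Theorem IV.3] is $\tilde\Omega(b)$ with $b=\frac d2\log(1+\kappa mS^2/\tau)$. The proof there uses that its added noise variance $\tau^2/(mS^2)$ is $O(\tau)$, that is, $mS^2=\Omega(\tau)$. Throughout this range $B_0=O(b)$, and $B_0\le b+1$ once $mS^2\ge10\tau$. Some such restriction on that formula is necessary by Theorem IV.4, since $b\to0$ as $S\to0$. The budget $B_0$ is valid for all $S\ge0$.

### B. Lower bound of regret via the divergence theorem

Define the effective number of users
$$m_B=1+(m-1)\min\Big\{1,\frac{2B\ln2}{d}\Big\}.$$

**Theorem IV.4.** *Let $\sigma^2$ be known, $D>0$, and $\mathcal G=\{\mathcal N(\boldsymbol\mu,\sigma^2\mathbb I_d):\|\boldsymbol\mu\|\le D\sqrt d\}$. For every $B\ge0$,*
$$\mathrm{TotReg}(\mathcal G,B)\ge\frac{d\tau^2}{v}\cdot\frac{m}{(\sqrt{m_B}+\sqrt v/D)^2}\ge\frac{d\tau^2}{7v}\min\left\{\frac{mD^2}{v},\,m,\,\frac{d}{\min(B,d)}\right\}.\tag{4}$$

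*Proof of Theorem IV.4.* Fix a protocol with worst-case regret $T<\infty$. Let $K$ be the centered ball of radius $r=D\sqrt d$. Let $\hat{\boldsymbol\mu}_i$ be the projection onto $K$ of $\mathbf x_i+\frac v\tau(\hat{\boldsymbol\theta}_i-\mathbf x_i)$, and set
$$M_i(\boldsymbol\mu)=\mathbb E_{\boldsymbol\mu}\hat{\boldsymbol\mu}_i,\qquad\rho_i(\boldsymbol\mu)=\big(\mathbb E_{\boldsymbol\mu}\|\hat{\boldsymbol\mu}_i-\boldsymbol\mu\|^2\big)^{1/2}.$$
Projection does not increase the distance to any $\boldsymbol\mu\in K$. So (1) and (2) give $\sum_i\rho_i^2\le(v/\tau)^2T$, and by Cauchy–Schwarz,
$$\frac1m\sum_{i=1}^m\rho_i\le\frac v\tau\sqrt{\frac Tm}\qquad\text{on }K.\tag{5}$$

*Short messages limit the divergence.* Let $\mathbf g$ be a standard Gaussian vector, $E$ an event of positive probability, and $\mathbf a=\mathbb E[\mathbf g\mid E]$. By Jensen's inequality, $\mathbb P(E)e^{\|\mathbf a\|^2}\le\mathbb E[e^{\langle\mathbf a,\mathbf g\rangle}\mathbf 1_E]\le e^{\|\mathbf a\|^2/2}$. Hence
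$$\|\mathbb E[\mathbf g\mid E]\|^2\le2\ln\frac1{\mathbb P(E)}.\tag{6}$$

Fix $i$ and $\boldsymbol\mu\in K$. Put $\mathbf g_j=(\mathbf x_j-\boldsymbol\mu)/\sqrt v$ and $\mathbf h_j=\mathbb E[\mathbf g_j\mid\mathbf x_i,Z_{-i},U]$. Given $U$, the pairs $(\mathbf x_j,Z_j)$ are independent. Therefore $\mathbf h_i=\mathbf g_i$ and $\mathbf h_j=\mathbb E[\mathbf g_j\mid Z_j,U]$ for $j\ne i$. Given $U$, these $m$ vectors are independent and have mean zero.

For $j\neq i$, apply (6) conditionally on $U$ to each event $\{Z_j=z\}$ and average. This gives
$$\mathbb E\|\mathbf h_j\|^2\le2\ln2\cdot H(Z_j\mid U)\le2B\ln2.\tag{7}$$
Also $\mathbb E\|\mathbf h_j\|^2\le\mathbb E\|\mathbf g_j\|^2=d$ for every $j$. Hence $\mathbb E\|\sum_j\mathbf h_j\|^2\le d\,m_B$.

Because $\hat{\boldsymbol\mu}_i$ is a bounded function of $(\mathbf x_{1:m},U)$, the map $M_i$ is smooth on $\mathbb R^d$, and we may differentiate the Gaussian density under the integral. Since $\mathbb E\mathbf g_j=0$ and $\hat{\boldsymbol\mu}_i$ depends only on $(\mathbf x_i,Z_{-i},U)$,
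$$\operatorname{div}M_i=\frac1{\sqrt v}\,\mathbb E\Big\langle\hat{\boldsymbol\mu}_i,\sum_j\mathbf g_j\Big\rangle=\frac1{\sqrt v}\,\mathbb E\Big\langle\hat{\boldsymbol\mu}_i-\boldsymbol\mu,\sum_j\mathbf h_j\Big\rangle\le\rho_i\sqrt{\frac{d\,m_B}{v}}.\tag{8}$$

*Accuracy forces a large divergence.* Apply the divergence theorem to the field $\boldsymbol\mu-M_i(\boldsymbol\mu)$, whose norm is at most $\rho_i(\boldsymbol\mu)$. The ratio of the surface area of $K$ to its volume is $d/r$. Writing $\operatorname{avg}$ for a uniform average, we get
$$d-\operatorname{avg}_K\operatorname{div}M_i=\frac dr\operatorname{avg}_{\partial K}\Big\langle\boldsymbol\mu-M_i,\frac{\boldsymbol\mu}{r}\Big\rangle\le\frac dr\operatorname{avg}_{\partial K}\rho_i.$$
Insert (8), average over $i$, and use (5):
$$d\le\left(\sqrt{\frac{d\,m_B}{v}}+\frac{\sqrt d}{D}\right)\frac v\tau\sqrt{\frac Tm}.$$
This is the first inequality in (4). The second follows from
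$$\frac{(\sqrt{m_B}+\sqrt v/D)^2}{m}\le\frac{2m_B}{m}+\frac{2v}{mD^2}\le\frac2m+\frac{3\min(B,d)}{d}+\frac{2v}{mD^2}.\qquad\square$$

*Remark:* For $D=1$, (4) implies [17, Theorem IV.4], whose last two terms are $m/\log m$ and $d/\min(B\log m,d)$. Without a communication constraint, (7) is not needed and $m_B=m$. Letting $D\to\infty$ then gives the lower bound $d\tau^2/v$, which is the exact unconstrained minimax regret [17, Theorem III.3].

## V. Conclusion

The regret characterization of Zhou and Diggavi follows from scalar rounding, a plug-in estimator and the divergence theorem. For fixed $n$, $\sigma_o^2$ and $S$, the proof shows that $O(d)$ bits per user achieve the unconstrained order of regret for every $m\ge4$. It also shows that $\Omega(d)$ bits are necessary once $m$ exceeds a constant. We have not determined the optimal dependence of the budget on $\kappa$.
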